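\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Activation Functions for Interpolation:\\ Test Error versus Sensitivity in Two-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal Activation Functions (AFs) for random features are known when one AF is chosen before the data are seen. We let each of $N$ neurons learn its own AF, and find in closed form the best trade-off between the test error $\cE$ and the mean squared gradient $\cS$ of a network that interpolates $n$ noisy labels in dimension $d$. With random first-layer weights, unit noise and $n\gg N\log N$, the frontier is $\cS=\frac{n^2}{8N^2\log N}\frac{(1+\cE)^2}{\cE}$ for $\cE\le1$. When $n\asymp N$, interpolation is asymptotically free and the double descent peak disappears. We then prove that for $n\gtrsim Nd\log n$ no two-layer network with polynomially bounded Lipschitz constant beats this frontier by more than a constant factor, whatever its weights and AFs. This is a law of robustness of optimal order for the average gradient.
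\end{abstract}

\section{Introduction}

A network that fits noisy labels can pay for it in two ways. Its test error can rise, as it does at the peak of the double descent curve (Mei \& Montanari, 2022). Its output can also become sensitive to its input, as laws of robustness predict (Bubeck et al., 2021; Bubeck \& Sellke, 2021). Both effects are usually explained by counting weights. But the Activation Function (AF) can be learnt too (Friedman \& Stuetzle, 1981; Unser, 2019; Liu et al., 2024). A neuron then has infinitely many parameters, and counting them says nothing.

Wang \& Bento (2023) asked which AF gives the best combination of test error and sensitivity. They answered for the Random Features Regression model (RFR), with one data-independent AF, with $n$, $d$ and $N$ proportional, and with the squared mean gradient as sensitivity. They left open the mean squared gradient, polynomial regimes and trained first layers. We address all three for networks that fit their labels, and we allow the AFs to depend on the data. Our main conclusions are the following.
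\begin{enumerate}
\item With random features, the optimal objective is given by one scalar equation in every polynomial regime. It is attained by explicit splines built from Hermite's differential equation.
\item Optimal AFs have no interpolation threshold. Fitting the noise costs a vanishing amount of test error and sensitivity exactly when $n\ll N\log\log N$.
\item For $n\gg N\log N$, the product of test error and sensitivity is at best of order $n^2/(N^2\log N)$.
\item For $n\gtrsim Nd\log n$, training the first layer improves this by at most a constant factor, unless the Lipschitz constant is superpolynomial. For $Nd\gtrsim n\log n$, it removes the cost altogether.
\end{enumerate}

\subsection{Problem set up}

Let $Z\sim\mathcal N(0,1)$, with density $\varphi$. An AF is an element of the space $\cH$ of locally absolutely continuous $\sigma:\R\to\R$ with $\E\sigma(Z)^2+\E\sigma'(Z)^2<\infty$. For unit vectors $\Theta=(\theta_1,\dots,\theta_N)$ in $\R^d$, let $V_\Theta$ be the space of functions
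\begin{equation}\label{eq:net}
f(x)=\sum_{j=1}^N\sigma_j(\ip{\theta_j}{x}),\qquad \sigma_1,\dots,\sigma_N\in\cH .
\end{equation}
We call these \emph{networks of width $N$}. Output weights, biases and weight norms are absorbed in the $\sigma_j$. Appendix~\ref{app:choices} explains why one shared AF with biases is equally powerful.

The data are pairs $(x_i,y_i)$, $i\le n$, with $y_i=f_d(x_i)+\varepsilon_i$ for a square-integrable target $f_d$. For $x\sim\mathcal N(0,I_d)$ and $\alpha\in(0,1]$, define the excess test error, the sensitivity and the objective by
\[
\cE(f)=\E(f(x)-f_d(x))^2,\qquad \cS(f)=\E\|\nabla f(x)\|^2,\qquad L=(1-\alpha)\cE+\alpha\cS .
\]

\noindent\textbf{The question}: \emph{How small can a choice of AFs make $\cE$ and $\cS$ together, in a network of width $N$ that fits the data?}

\medskip
We first fix $\Theta$ at random and study
\[
L^\star=\inf\{L(f): f\in V_\Theta,\ f(x_i)=y_i\text{ for all }i\}.
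\]
We then let $\Theta$ depend on the data. Further literature is discussed in Appendix~\ref{app:related}.

\section{Background on two-layer networks with Gaussian inputs}

The first assumption holds throughout. The second is used only for random features.

\begin{assumption}
The $x_i$ are i.i.d.\ $\mathcal N(0,I_d)$. For a fixed $\tau>0$, the $\varepsilon_i/\tau$ are i.i.d., independent of the inputs, with a fixed sub-Gaussian law of mean $0$ and variance $1$.
\end{assumption}

\begin{assumption}\label{as:rf}
The $\theta_j$ are i.i.d.\ uniform on the unit sphere and independent of the inputs and the noise. For a fixed $\kappa\ge1$ we have $d^{1/\kappa}\le n,N\le d^\kappa$ and $d^{-\kappa}\le\alpha\le1$, and $d\to\infty$.
\end{assumption}

\subsection{Hermite expansions}

Let $h_k$ be the orthonormal Hermite polynomials. Write $f=\sum_kf_k$ for the decomposition of $f$ by Hermite degree. Then
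\begin{equation}\label{eq:herm}
\cS(f)=\sum_kk\|f_k\|_{L^2}^2,\qquad \E\, h_k(\ip\theta x)h_k(\ip{\theta'}x)=\ip\theta{\theta'}^k .
\end{equation}
If $f\in V_\Theta$, then $f_k$ is in the span of the $N$ functions $h_k(\ip{\theta_j}x)$. So the space $V_{\Theta,D}$ of polynomials of degree at most $D$ in $V_\Theta$ has dimension at most $N(D+1)$.

\subsection{Known inequalities}

Besides textbook facts, we use the following.
\begin{itemize}
\item[(F1)] (Tropp, 2012.) Let $A_a$ be $p\times q$ matrices with $\|\sum A_aA_a^*\|,\|\sum A_a^*A_a\|\le v$, and let $Z_a$ be i.i.d.\ standard normal. Then $\PP(\|\sum Z_aA_a\|\ge t)\le(p+q)e^{-t^2/2v}$.
\item[(F2)] (Tropp, 2012.) Let $Y$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$. If $\E Y\succeq\mu I$, then $\PP(\lambda_{\min}(Y)\le\mu/2)\le pe^{-\mu/8R}$. If $\E Y\preceq\mu I$ and $t\ge e^2\mu$, then $\PP(\|Y\|\ge t)\le pe^{-t/R}$.
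\item[(F3)] (Warren, 1968.) Any $M$ real polynomials of degree at most $\Delta$ in $p$ variables have at most $(4e\Delta M)^p$ strict sign patterns.
\item[(F4)] (Vapnik \& Chervonenkis, 1971.) Suppose a class of sets induces at most $M$ patterns on any $2n$ points, with $n\ge2/\eta^2$. Then all its empirical frequencies on $n$ i.i.d.\ points are within $\eta$ of their means, except with probability $4Me^{-n\eta^2/8}$.
\item[(F5)] (Rudelson \& Vershynin, 2013.) For an orthogonal projector $P$ on $\R^n$ and $\eta\in(0,1)$, we have $\PP(\|P\varepsilon\|^2\le\tau^2(\tr P-\eta n))\le2e^{-c\eta^2n}$.
\end{itemize}

\subsection{Advantages and limitations of the set up}

The class \eqref{eq:net} contains the two-layer networks with any Lipschitz AF, so a lower bound for it applies to every such AF and every training method. Our inputs are Gaussian rather than spherical. Our exact formulas isolate the cost of fitting noise, and so concern targets that the network can represent. Our lower bound for trained weights allows any target.

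\section{Main results}

Section~\ref{sec:rf} treats random weights and Section~\ref{sec:tr} treats trained weights. Full proofs are in Appendix~\ref{app:proofs}. We write $A\sim B$ when $A/B\to1$ in probability.

\subsection{Optimal activation functions given random weights}\label{sec:rf}

Put $\beta=(1-\alpha)/\alpha$ and $k_1=\lceil4\kappa\rceil$, and define
\[
G(z,z')=\sum_{k\ge k_1}\frac{h_k(z)h_k(z')}{k+\beta},\qquad K^\star_{ii'}=\sum_{j=1}^NG(\ip{\theta_j}{x_i},\ip{\theta_j}{x_{i'}}).
\]

\begin{theorem}\label{th:rf}
Let Assumption~\ref{as:rf} hold and let $f_d=0$. Then $L^\star\sim\alpha\tau^2J$, where $J>0$ is the unique solution of
\begin{equation}\label{eq:law}
2J\,\arsinh\sqrt{\frac{\log N}{2(J+1/\alpha)}}=\frac nN .
\end{equation}
With probability tending to one $K^\star$ is invertible, and the AFs
\begin{equation}\label{eq:af}
\sigma_j^\star(z)=\sum_{i=1}^nc_i\,G(z,\ip{\theta_j}{x_i}),\qquad c=(K^\star)^{-1}y,
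\end{equation}
interpolate the data with $L\sim L^\star$.
\end{theorem}

\begin{remark}
Between consecutive knots $\ip{\theta_j}{x_i}$, the AF \eqref{eq:af} solves $-\sigma''+z\sigma'+\beta\sigma=p$, for a polynomial $p$ of degree less than $k_1$. Hermite's equation also underlies the quadratic AFs of Wang \& Bento (2023).
\end{remark}

\begin{corollary}\label{co:front}
Let Assumption~\ref{as:rf} hold with $n/(N\log N)\to\infty$. Let $f_d\in V_\Theta$ have $\cS(f_d)=O(1)$; for example, $f_d$ can be affine if $N\ge d$. For $r\in[d^{-\kappa},1]$,
\[
\inf\{\cS(f):f\in V_\Theta\text{ interpolates},\ \cE(f)\le r\tau^2\}\ \sim\ \frac{\tau^2n^2}{8N^2\log N}\cdot\frac{(1+r)^2}{r}.
\]
For $r\in[1,\infty]$ the infimum has the same asymptotic value as for $r=1$.
\end{corollary}

\begin{corollary}\label{co:prop}
Let Assumption~\ref{as:rf} hold with $n\asymp N\asymp d$, and let $f_d$ be linear with bounded norm. Let $\hat f$ be the RFR ridge predictor, for any fixed AF in $\cH$ and any ridge parameter. Let $g$ be the network \eqref{eq:af}, with $\alpha=1/2$, fitted to the residuals of $\hat f$. Then, with probability tending to one, $\hat f+g$ is an interpolating network of width $N$, and $\|g\|_{L^2}^2+\cS(g)=O_\PP(1/\log\log d)$.
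\end{corollary}

\begin{proof}[Proofs' main ideas]
Multiplying an AF by $\sqrt\varphi$ turns its cost into the energy of a harmonic oscillator. On the whole line, the resolvent of the oscillator has infinite trace. However, a typical input has all $N$ pre-activations in $|z|\le\sqrt{2\log N}$, and the trace over this interval gives the left side of \eqref{eq:law}. On a slightly smaller interval, quadratic forms in the features concentrate and a resolvent argument applies. The rest of the line has negligible effective dimension.
\end{proof}

\subsection{Optimal activation functions and optimal weights}\label{sec:tr}

\begin{theorem}\label{th:tr}
For each $\gamma\in(0,1]$ there are $C,c>0$, depending only on $\gamma$ and the law of $\varepsilon_1/\tau$, with the following property. Let $f_d$ be any target, let $\Lambda\ge2$, and let $n\ge CNd\log(n\Lambda)$. With probability at least $1-e^{-cn}$, every network $f$ of width $N$ with
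\[
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le(1-\gamma)\tau^2\qquad\text{and}\qquad\Lip(f)\le\tau\Lambda
\]
satisfies
\begin{equation}\label{eq:lower}
\min\{\cE(f),\tau^2\}\cdot\cS(f)\ \ge\ c\,\frac{\tau^4n^2}{N^2\log(2N)} .
\end{equation}
\end{theorem}

\begin{remark}
Corollary~\ref{co:front} shows that \eqref{eq:lower} has the optimal order, including the logarithm, in polynomial regimes. The bound $\Lambda$ can be exponential in $n/(Nd)$, and it concerns only the sum $f$. Individual neurons can be arbitrarily large and can nearly cancel.
\end{remark}

The condition on $n$ is needed, up to logarithms.

\begin{proposition}\label{pr:wide}
Let $f_d=0$, $2\le N\le n$ and $Nd\ge Cn\log n$, for a large enough constant $C$. With probability at least $1-1/n$, some network of width $N$ interpolates with $\cE+\cS\le\tau^2e^{-cNd/n}$.
\end{proposition}

The main step towards Theorem~\ref{th:tr} is an approximation result for arbitrary directions.

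\begin{lemma}\label{le:jackson}
Let $\Theta$ be any $N$ unit vectors and let $t\ge1$. There is a set $B\subset\R^d$ with $\PP(x\notin B)\le2Ne^{-t^2/4}+t^{-2}$ such that, for all $f\in V_\Theta$ and all integers $D\ge C(t+d\log2d)$,
\[
\inf_{p\in V_{\Theta,D}}\E\big[1_B(f-p)^2\big]\le\frac{Ct^2}{D^2}\,\cS(f).
\]
Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}[Proofs' main ideas]
Truncating the Hermite expansion gives only the error $\cS/D$. We truncate at degree about $(D/t)^2$ instead, and then take a Taylor polynomial of degree $D$. The Taylor coefficients of a network lie in tensor spaces of dimension at most $N$. Contraction with $x$ is a Gaussian matrix on these spaces, so in high degree its norm is of order $\sqrt{\log N}$ rather than $\sqrt d$. This proves the lemma. Consequently, for fixed $\Theta$, the networks that violate \eqref{eq:lower} have training values near a subspace of small dimension. Algebraic counting makes this uniform in $\Theta$.
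\end{proof}

\subsection{Important observations}

\noindent\textbf{Observation 1}: With a data-independent AF, ridgeless RFR has expected error at least $\tau^2n/(N+1-n)$ for $N\ge n$, under a full-rank condition (Holzm\"uller, 2021). Equation \eqref{eq:law} has no singularity at $N=n$. By Corollary~\ref{co:prop}, learnt AFs interpolate while staying asymptotically as good as optimally tuned ridge regression, for all ratios $N/d$ and $n/d$.

\medskip
\noindent\textbf{Observation 2}: For fixed $\alpha$, equation \eqref{eq:law} gives
\[
J\sim\frac n{N\log\log N}\ \text{ if } n=O(N\log\log N),\qquad J\sim\frac{n^2}{2N^2\log N}\ \text{ if } n\gg N\log N .
\]
So at bounded sensitivity, a completely free AF lets a neuron fit only about $\log\log N$ labels.

\medskip
\noindent\textbf{Observation 3}: Take $\Lambda=n$ in Theorem~\ref{th:tr} and use $\cS\le\Lip^2$. For $n\ge CNd\log n$, with high probability every network with training error at most $(1-\gamma)\tau^2$ has $\Lip(f)\ge c\tau n/(N\sqrt{\log2N})$, with no further hypothesis. Bubeck et al.\ (2021) use inputs $x/\sqrt d$ and random signs as labels, and conjecture the lower bound $c\sqrt{n/N}$. In their normalization, and in this range of widths, we obtain $c\sqrt d\,n/(N\sqrt{\log2N})$.

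\medskip
\noindent\textbf{Observation 4}: Among networks with polynomial Lipschitz constant that fit pure noise, the least sensitivity is at least of order $\tau^2d^2\log n$ when $N\le n/(Cd\log n)$. It is polynomially small when $N\ge Cn\log n/d$. The whole drop happens while the width grows by a factor of order $\log^2n$.

\section{Conclusion and future work}

We determined the best trade-off between test error and sensitivity that AFs can give an interpolating two-layer network. The answer is asymptotically exact for random weights, and exact up to a constant for trained weights when $n\gtrsim Nd\log n$.

For trained weights, three points remain open. We do not know whether the constant of Corollary~\ref{co:front} is still optimal. We have not removed the Lipschitz hypothesis from \eqref{eq:lower}. And we have not located the transition of Observation 4 inside its logarithmic window. Non-Gaussian inputs and deeper networks with learnt AFs are natural next cases.

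\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item W. Arveson. Subalgebras of $C^*$-algebras III: Multivariable operator theory. \emph{Acta Math.}, 1998.
\item Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica}, 2008.
\item E. Baum. On the capabilities of multilayer perceptrons. \emph{J. Complexity}, 1988.
\item S. Bombari, S. Kiyani and M. Mondelli. Beyond the universal law of robustness: Sharper laws for random features and neural tangent kernels. \emph{ICML}, 2023.
\item J. Bryson, R. Vershynin and H. Zhao. Marchenko--Pastur law with relaxed independence conditions. \emph{Random Matrices Theory Appl.}, 2021.
\item S. Bubeck, Y. Li and D. Nagaraj. A law of robustness for two-layers neural networks. \emph{COLT}, 2021.
\item S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
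\item S. Demir and Z. Do\u{g}an. Optimal nonlinearities improve generalization performance of random features. arXiv:2309.16846, 2023.
\item E. Dohmatob. Fundamental tradeoffs between memorization and robustness in random features and neural tangent regimes. arXiv:2106.02630, 2021.
\item R. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 1978.
\item K. Fisher, M. Li, Y. Marzouk and T. Schorlepp. Precise asymptotic analysis of Sobolev training for random feature models. arXiv:2511.03050, 2025.
\item J. Friedman and W. Stuetzle. Projection pursuit regression. \emph{J. Amer. Statist. Assoc.}, 1981.
\item M. Haas, D. Holzm\"uller, U. von Luxburg and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023.
\item D. Holzm\"uller. On the universality of the double descent peak in ridgeless regression. \emph{ICLR}, 2021.
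\item Z. Liu et al. KAN: Kolmogorov--Arnold networks. arXiv:2404.19756, 2024.
\item Z. Ma et al. On the generalization properties of learning the random feature models with learnable activation functions. arXiv:2510.15327, 2025.
\item V. Maiorov. On best approximation by ridge functions. \emph{J. Approx. Theory}, 1999.
\item V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 1999.
\item S. Mei and A. Montanari. The generalization error of random features regression: Precise asymptotics and the double descent curve. \emph{Comm. Pure Appl. Math.}, 2022.
\item A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.
\item M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 2013.
\item Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
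\item J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\item M. Unser. A representer theorem for deep neural networks. \emph{JMLR}, 2019.
\item V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 1971.
\item J. Wang and J. Bento. Optimal activation functions for the random features regression model. \emph{ICLR}, 2023. arXiv:2206.01332.
\item H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 1968.
\end{list}}

\appendix

\section{Comment on the choice of model and of sensitivity}\label{app:choices}

Separate AFs are a convenience. Cut each $\sigma_j$ off smoothly outside a long interval, and place the $N$ pieces far apart on the line, as in Maiorov \& Pinkus (1999). This gives one AF $\sigma$ and biases $b_j$ such that $\sum_j\sigma(\ip{\theta_j}x+b_j)$ has the same training values as \eqref{eq:net}, and arbitrarily close values of $\cE$ and $\cS$.

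The sensitivity $\|\E\nabla f\|^2$ of Wang \& Bento (2023) is the term $k=1$ in \eqref{eq:herm}. It is zero for the network \eqref{eq:af}, however rough that network is. This is why we use the whole sum.

\section{More on related work}\label{app:related}

Demir \& Do\u{g}an (2023) tune AFs through the parameters of an equivalent Gaussian model. Ma et al.\ (2025) prove generalization bounds for random features with a learnt AF. For fixed AFs, gradients of random features models are studied by Dohmatob (2021), Bombari et al.\ (2023) and Fisher et al.\ (2025). In fixed dimension, Rakhlin \& Zhai (2019) and Haas et al.\ (2023) show that interpolation can be harmless only if it is rough. The latter obtain the needed roughness by adding oscillations to the AF.

The law of Bubeck \& Sellke (2021) bounds the Lipschitz constant in terms of the number of parameters, which are assumed polynomially bounded. Shmalo (2026) proves the conjecture of Bubeck et al.\ (2021) up to a logarithm for piecewise linear AFs with arbitrary weights, and treats general Lipschitz AFs at widths up to three. These results concern the largest gradient. A bound on the average gradient must use the architecture, because for $d\ge3$ narrow bumps around the data fit the noise with arbitrarily small $\cE$ and $\cS$.

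Several of our tools are borrowed. Lemma~\ref{le:mp} follows the resolvent method of Bai \& Zhou (2008), and Lemma~\ref{le:quad} resembles the block-independent case of Bryson et al.\ (2021). The contractions in Lemma~\ref{le:jackson} are restrictions of the adjoint of the $d$-shift of Arveson (1998). Counting sign patterns of sums of ridge functions goes back to Maiorov (1999), and the packing argument in Lemma~\ref{le:count} is that of Dudley (1978). Proposition~\ref{pr:wide} adapts the grouping constructions of Baum (1988) and Bubeck et al.\ (2021).

\section{Proofs}\label{app:proofs}

By scaling we take $\tau=1$.

\subsection{Effective dimension}

For a positive semidefinite operator $A$, let $\df(A)=\tr A(I+A)^{-1}$. This is monotone, concave and subadditive in $A$, and it is at most the rank of $A$.

\begin{lemma}\label{le:df}
Consider a Hilbert space of functions with reproducing kernel $k$. Let $\bK=n^{-1}[k(x_i,x_{i'})]$ for i.i.d.\ points $x_i$, and let $\Sigma_B$ be the operator of the quadratic form $g\mapsto\E[1_Bg^2]$.
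\begin{enumerate}
\item[(a)] $\E\df(\bK)\le\df(\Sigma_B)+n\PP(B^c)$. Changing one point changes $\df(\bK)$ by at most $1$.
\item[(b)] For matrices $A\succeq\lambda I$ and $A'\succeq0$ with $0<\lambda\le1$, we have $\tr(A+A')^{-1}\ge\tr A^{-1}-\lambda^{-2}\df(A')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The nonzero eigenvalues of $\bK$ are those of $n^{-1}\sum_ik(x_i,\cdot)\otimes k(x_i,\cdot)$. Deleting one term lowers $\df$ by an amount in $[0,1]$. Delete the terms with $x_i\notin B$ and apply Jensen's inequality.

(b) With $Y=A^{-1/2}A'A^{-1/2}$, we have $\tr A^{-1}-\tr(A+A')^{-1}=\tr A^{-1}Y(I+Y)^{-1}\le\df(Y)/\lambda$. Also $\df(Y)\le\df(A'/\lambda)\le\df(A')/\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rf}}

Set $m=n/N$, $T=\sqrt{2\log N}$ and $b=1+\beta=1/\alpha$. For $a\ge1$ let
\[
W_R(a)=\int_{-R}^R\frac{dz}{2\sqrt{a+z^2/4}}=2\arsinh\frac R{2\sqrt a}.
\]
Equation \eqref{eq:law} reads $JW_T(b+J)=m$. As $J$ grows, $W_T(b+J)$ decreases, while $\sqrt J\,W_T(b+J)$ increases by concavity of $\arsinh$. So the solution exists and is unique. Put
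\[
s=b+J,\qquad F(u)=uJ\,W_T(b+uJ)/m .
\]
The same monotonicity shows that $F(u)$ lies between $\sqrt u$ and $u$. Uniformly in $a\ge1$, as $T\to\infty$,
\begin{equation}\label{eq:W}
\frac1{\sqrt a}\le W_T(a)\le\frac T{\sqrt a},\qquad \frac1a\le\int_{-T}^T\frac{dz}{a+z^2/4}=o(W_T(a)).
\end{equation}
For the last claim, the ratio of the integral to $W_T(a)$ is at most $2/\sqrt a$. For bounded $a$, the integral is bounded and $W_T(a)\to\infty$.

Write $\|g\|_a^2=\E g'(Z)^2+a\E g(Z)^2$. With $v=g\sqrt\varphi$, integration by parts gives
\begin{equation}\label{eq:osc}
\|g\|_a^2=\int v'^2+\big(z^2/4-1/2+a\big)v^2\,dz .
\end{equation}
Since $v(z)^2\le(\int v^2\int v'^2)^{1/2}$, it follows that
\begin{equation}\label{eq:point}
g(z)^2\le Ca^{-1/2}e^{z^2/2}\|g\|_a^2\qquad(a\ge1).
\end{equation}

\begin{lemma}\label{le:trace}
Let $I$ be a bounded interval of length at least $1$ and let $a\ge1$. With either Dirichlet or Neumann conditions, the inverse of $-\partial_z^2+z^2/4-1/2+a$ on $L^2(I,dz)$ has trace
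\[
\int_I\frac{dz}{2\sqrt{a+z^2/4}}+O\Big(\int_I\frac{dz}{a+z^2/4}\Big).
\]
\end{lemma}

\begin{proof}
Cut $I$ into pieces of length $\ell\in[1,2]$. For a constant potential $q^2$, both traces on a piece equal $\sum_k(q^2+\pi^2k^2/\ell^2)^{-1}=\ell/(2q)+O(q^{-2})$. The square root of our potential is at least $1/\sqrt2$, varies by at most $1$ on each piece, and is within $1$ of $\sqrt{a+z^2/4}$. By the min--max principle, the trace on $I$ is at least the sum of the Dirichlet traces with the largest potential on each piece. It is at most the sum of the Neumann traces with the smallest.
\end{proof}

Fix a small $\eta>0$ and let $k_0=\lceil\max\{1/\eta,15\kappa\}\rceil$. Below, $d$ is large in terms of $\eta$ and $\kappa$. Constants in $O(\cdot)$ are absolute, and $C_\eta$ may depend on $\eta$ and $\kappa$. Give $\cH$ the norm $\|\cdot\|_b$.

\begin{lemma}\label{le:split}
There is a closed subspace $\cH_0\subset\cH$, whose elements vanish outside $[-T,T]$ and have no Hermite components of degree below $k_0$, with the following properties. Define $\psi(z)\in\cH_0$ by $\ip{\psi(z)}g=\sqrt J\,g(z)$, and let $\Gamma_0=\E\,\psi(Z)\otimes\psi(Z)$.
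\begin{enumerate}
\item[(a)] $\|\Gamma_0\|\le C_\eta$, $\ \tr\Gamma_0\le C_\eta m$, and $\sup_z\|\psi(z)\|^2\le C_\eta nN^{-\eta}$.
\item[(b)] $\df(u\Gamma_0)=m(F(u)+O(\eta))$ for $u\in[1/2,2]$.
\item[(c)] The kernel $k^\perp$ of $\cH_0^\perp$ satisfies $\E\df\big(\frac Jn[k^\perp(Z_i,Z_{i'})]\big)=O(\eta m)$ for i.i.d.\ standard normal $Z_1,\dots,Z_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R=(1-\eta)T$, so that $(1-\eta)W_T\le W_R\le W_T$. Let $\cH_{\rm in}$ and $\cH_{\rm out}$ consist of the functions that vanish on $|z|\ge R$ and on $|z|\le R$ respectively. They are orthogonal, and their sum has codimension $2$. Let $\cH_{\rm in}'\subset\cH_{\rm in}$ be the subspace where the first $k_0$ Hermite coefficients vanish. Diagonalize the form $J\E g^2$ on $\cH_{\rm in}'$, and let $\cH_0$ be the closed span of the eigenvectors with eigenvalue at most $\eta^{-2}$.

(b) By \eqref{eq:osc}, the form $uJ\E g^2$ on $\cH_{\rm in}$ has $\df$ equal to $uJ$ times the Dirichlet trace on $[-R,R]$ at $a=b+uJ$. By Lemma~\ref{le:trace} and \eqref{eq:W}, this is $mF(u)(1+O(\eta))$ for all $u>0$. On any subspace of $\cH$, one eigenvalue of this form contributes at most
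\begin{equation}\label{eq:one}
uJ/(b+uJ)=o(mF(u)).
\end{equation}
By interlacing, the same estimate of $\df$ therefore holds on $\cH_{\rm in}'$. Taking $u=\eta^2$ shows that at most $3mF(\eta^2)\le3\eta m$ eigenvectors were discarded. This proves (b).

(a) We have $\|\Gamma_0\|\le\eta^{-2}$, and so $\tr\Gamma_0\le(1+\eta^{-2})\df(\Gamma_0)$. On $\cH_0$ we also have $\|g\|_s^2\le(1+\eta^{-2})\|g\|_b^2$. By \eqref{eq:point} and \eqref{eq:W}, $\|\psi(z)\|^2\le C_\eta Js^{-1/2}e^{R^2/2}\le C_\eta mN^{1-\eta}$.

(c) The space $\cH_0^\perp$ is the orthogonal sum of the discarded eigenvectors, a space of dimension at most $k_0+2$, and $\cH_{\rm out}$. Apply Lemma~\ref{le:df}(a) to each. The first contributes at most $3\eta m$, and the second $o(m)$ by \eqref{eq:one}. For the third take $B=[-T,T]$, so that $n\PP(B^c)\le m/T$. Keep only the part $R\le|z|\le T$ of the nonnegative integrand in \eqref{eq:osc}. By the min--max principle, the form $J\E[1_Bg^2]$ has $\df$ at most $2J$ times the Neumann trace on $[R,T]$ at $a=s$. This equals $J(W_T(s)-W_R(s))+o(m)\le2\eta m$.
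\end{proof}

With probability tending to one,
\begin{equation}\label{eq:inc}
|\ip{\theta_j}{\theta_k}|\le d^{-1/3}\quad\text{for all }j\ne k .
\end{equation}
In the next two lemmas we condition on such a $\Theta$. Let $\psi_j=\psi(\ip{\theta_j}x)$, $\Psi=(\psi_1,\dots,\psi_N)$ and $\Gamma=I_N\otimes\Gamma_0$.

\begin{lemma}\label{le:quad}
There is $c=c(\eta,\kappa)>0$ such that $\E(\ip\Psi{A\Psi}-\tr A\Gamma)^2\le n^2d^{-c}$ for every operator $A$ on $\cH_0^N$ with $\|A\|\le1$.
\end{lemma}

\begin{proof}
We may assume that $A$ is symmetric. Let $q_{jk}=\ip{\psi_j}{A_{jk}\psi_k}$. On $[-T,T]^2$, the joint density of two distinct pre-activations is $1+O(T^2d^{-1/3})$ times the product density.

The sum $\sum_jq_{jj}$ has mean $\tr A\Gamma$. By Lemma~\ref{le:split}(a), the variances of its terms add up to at most $C_\eta n^2N^{-\eta}$. By the density bound, the covariances add up to at most $C_\eta n^2T^2d^{-1/3}$.

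Now expand $\E(\sum_{j\ne k}q_{jk})^2$. By the density bound, the terms $\E q_{jk}q_{j'k'}$ with $\{j,k\}=\{j',k'\}$ add up to at most $4\|\Gamma^{1/2}A\Gamma^{1/2}\|_{\rm HS}^2\le C_\eta n$. In every other term some index, say $j$, occurs only once. The projection of $\theta_j$ on the span of the other directions in that term has norm at most $2d^{-1/3}$. Since $\psi$ has no Hermite components below degree $k_0$, conditioning on the other pre-activations shrinks the $L^2$ norm of $\psi_j$ by a factor $(2d^{-1/3})^{k_0}$. These terms thus add up to at most $C_\eta N^4n^2d^{-k_0/3}\le C_\eta n^2/d$.
\end{proof}

Let $\Psi_i$ be $\Psi$ evaluated at $x_i$, and let $\bK_0=n^{-1}[\ip{\Psi_i}{\Psi_{i'}}]$.

\begin{lemma}\label{le:mp}
If $(\log d)^{-7}\le\lambda\le\eta^{1/6}$, then $n^{-1}\tr(\bK_0+\lambda I)^{-1}=1+O(\eta+\lambda)+o_\PP(1)$.
\end{lemma}

\begin{proof}
Let $Q=(I+\frac1{n\lambda}\sum_i\Psi_i\otimes\Psi_i)^{-1}$, and let $Q_i$ omit the $i$th term. Put $\xi_i=\ip{\Psi_i}{Q_i\Psi_i}/n$. The Schur complement and Sherman--Morrison formulas give
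\begin{equation}\label{eq:res}
[(\bK_0+\lambda I)^{-1}]_{ii}=\frac1{\lambda+\xi_i},\qquad I=Q+\frac1n\sum_i\frac{Q_i(\Psi_i\otimes\Psi_i)}{\lambda+\xi_i}.
\end{equation}
Each $Q_i-Q$ has rank and norm at most one. So $t=\tr(Q\Gamma)/n$ has variance at most $C_\eta/n$, by the Efron--Stein inequality. By Lemma~\ref{le:quad}, $\xi_i-\E t$ is polynomially small in $L^2$. Let $u=1/(\lambda+\E t)$. As $1/\lambda$ is polylogarithmic, the first identity gives $n^{-1}\tr(\bK_0+\lambda I)^{-1}=u+o_\PP(1)$.

Multiply the second identity by $A=u\Gamma(I+u\Gamma)^{-1}$, take traces and divide by $n$. By Lemma~\ref{le:quad}, $\ip{\Psi_i}{AQ_i\Psi_i}/n$ is polynomially close in $L^2$ to the bounded quantity $\tr(AQ\Gamma)/n$. Taking expectations,
\[
\frac{\tr A}n=\frac1n\E\tr\big((I+u\Gamma)AQ\big)+o(1)=u\,\E t+o(1).
\]
That is, $\lambda u+\df(u\Gamma_0)/m=1+o(1)$. The left side increases with $u$. By Lemma~\ref{le:split}(b), and since $F(u)$ lies between $\sqrt u$ and $u$, we get $u=1+O(\eta+\lambda)$.
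\end{proof}

Exact interpolation also needs a rough bound on the smallest eigenvalue.

\begin{lemma}\label{le:min}
With probability tending to one, $\frac JnK^\star\succeq(\log d)^{-6}I$.
\end{lemma}

\begin{proof}
Let $\ell=\log d$ and $M=\lceil\ell^3\sqrt s\rceil$. By \eqref{eq:W}, $J\le m\sqrt s$, so $s$ and $M$ are polynomially bounded. Also $m\le T\sqrt s$, so $NM\ge\ell^2n$. Call a quantity negligible if it is smaller than every inverse power of $d$.

Write $\theta_j=w_j/\|w_j\|$ with $w_j\sim\mathcal N(0,I_d/d)$. Outside an event of negligible probability, $\|w_j\|\in[1/2,2]$, $\|x_i\|\le d$ and $\|x_i-x_{i'}\|^2\ge d$ for all $j$ and all $i\ne i'$. Consider the $2M$ features $\cos(k\ell\ip{w_j}x)$ and $\sin(k\ell\ip{w_j}x)$, $1\le k\le M$. Their kernel matrix is
\[
Y_j=\Big[\sum_{k=1}^M\cos\big(k\ell\ip{w_j}{x_i-x_{i'}}\big)\Big]_{i,i'}.
\]
Up to negligible errors, their Gram matrix in $L^2$ is $I/2$ and their Hermite components of degree below $k_1$ vanish. Remove those components. A combination $g$ with a unit coefficient vector then has $\E g'^2+\beta\E g^2\le5M^2\ell^2$. Since $G$ is the reproducing kernel for this norm in degrees at least $k_1$, we get $K^\star\succeq(5M^2\ell^2)^{-1}\sum_jY_j$, up to a negligible error.

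Given $w_j$, the feature vectors of the inputs are independent, with squared norm $M$. By (F2), $\|Y_j\|\le R:=e^2(n+M\ell^2)$ except with negligible probability. Given the inputs, the $Y_j$ are i.i.d., with mean $MI$ up to a negligible error. By Markov's inequality, for all but a negligible set of inputs, the matrices $Y_j1_{\{\|Y_j\|\le R\}}$ still have conditional mean at least $MI/2$. Since $NM/R\ge c\ell^2$, (F2) gives $\sum_jY_j\succeq NMI/4$ with probability tending to one. Hence
\[
\lambda_{\min}\Big(\frac JnK^\star\Big)\ge\frac{cJ}{mM\ell^2}\ge\frac{c\sqrt s}{TM\ell^2}\ge\ell^{-6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rf}]
By \eqref{eq:inc}, the matrices $[\ip{\theta_j}{\theta_{j'}}^k]$ are $I+o(1)$ in operator norm, uniformly in $k\ge k_1$. So, for AFs with no Hermite components below degree $k_1$, \eqref{eq:herm} gives
\begin{equation}\label{eq:iso}
\cS(f)+\beta\cE(f)=(1+o(1))\sum_j\big(\E\sigma_j'^2+\beta\E\sigma_j^2\big).
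\end{equation}
Also, if $A$ is independent of the noise and has polylogarithmic norm, then $y^\top Ay/n=\tr A/n+o_\PP(1)$ by Chebyshev's inequality.

\emph{Upper bound.} Let $\bK^\star=\frac JnK^\star$. By \eqref{eq:iso}, the AFs \eqref{eq:af} have $L=(1+o(1))\alpha J\,y^\top(\bK^\star)^{-1}y/n$. The kernel of a subspace is dominated by that of the whole space. As $k_0\ge k_1$ and $b\ge\beta$, this gives $\bK^\star\succeq\bK_0$. Averaging with Lemma~\ref{le:min}, we get $\bK^\star\succeq(1-\eta)(\bK_0+\lambda I)$ for $\lambda=\eta(\log d)^{-6}$. Lemma~\ref{le:mp} now gives $L\le\alpha J(1+O(\eta)+o_\PP(1))$.

\emph{Lower bound.} First let $\beta>0$. By \eqref{eq:iso} and \eqref{eq:point}, $V_\Theta$ with squared norm $\cS+\beta\cE$ is a reproducing kernel Hilbert space. If $\bK$ is $J/n$ times its kernel matrix, then $L^\star=\alpha J\,y^\top\bK^{-1}y/n$. For $k\ge k_0$ we have $1/(k+\beta)\le(1+\eta)/(k+b)$. Therefore
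\[
\bK\preceq(1+2\eta)(\bK_0+\bK_1),
\]
where $\bK_1$ is the sum of the part of $\bK$ in degrees below $k_0$ and the $N$ matrices of Lemma~\ref{le:split}(c), one for each neuron. By Lemma~\ref{le:df}(a) and \eqref{eq:W}, the low-degree part has expected $\df$ at most $1+Nk_0J/s=o(n)$. So $\E\df(\bK_1)=O(\eta n)$, and $\df(\bK_1)\le\sqrt\eta\,n$ with probability $1-O(\sqrt\eta)$. On this event, Lemmas~\ref{le:df}(b) and~\ref{le:mp} with $\lambda=\eta^{1/6}$ give
\[
\frac{L^\star}{\alpha J}\ge\frac{y^\top(\bK_0+\lambda I+\bK_1)^{-1}y}{(1+2\eta)n}\ge1-O(\eta^{1/6})-o_\PP(1).
\]
Letting $\eta\to0$ in both bounds proves the theorem for $\beta>0$.

The upper bound did not use $\beta>0$. For fixed $d$, both $L^\star/\alpha$ and $J$ are continuous as $\beta\downarrow0$. So the lower bound at $\beta=0$ follows from that along a sequence $\beta(d)$ that tends to zero fast enough.
\end{proof}

\subsection{Proof of Corollaries~\ref{co:front} and~\ref{co:prop}}

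\begin{proof}[Proof of Corollary~\ref{co:front}]
Subtracting $f_d$ changes $\sqrt\cS$ by $O(1)$, and the claimed value diverges. So we may assume $f_d=0$. Let $\mu=m/T$, and let $\mathcal J(t)$ be the infimum of $\cS/\mu^2+t\cE$ over interpolants. By \eqref{eq:W}, $s\ge\mu^2\gg T^2$, so $W_T(s)\sim T/\sqrt s$. Apply Theorem~\ref{th:rf} with $\beta=t\mu^2$ and a larger $\kappa$. For every polynomially bounded $t\ge0$ it gives
\[
\mathcal J(t)\sim j(t):=\tfrac12\big(1+\sqrt{1+4t}\big).
\]
For $t=(r^{-2}-1)/4$ we have $j'(t)=r$ and $j(t)-tr=(1+r)^2/(4r)\ge j(t)/2$. Any interpolant with $\cE\le r$ has $\cS/\mu^2\ge\mathcal J(t)-tr$, which is the lower bound. For $r\ge1$, use $\cS/\mu^2\ge\mathcal J(0)$.

For the upper bound, let $t$ be bounded away from zero. The minimizer at $t$ satisfies $\mathcal J((1\pm\eta)t)\le\mathcal J(t)\pm\eta t\cE$ for each fixed $\eta\in(0,1)$. Since $j(t)\asymp tj'(t)$, this forces $\cE\sim j'(t)$, and then $\cS/\mu^2\sim j(t)-tj'(t)$. Choose $t$ with $j'(t)=(1-\delta)\min\{r,1\}$ and let $\delta\to0$.
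\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:prop}]
Let $X$ be the matrix of inputs. The residual vector is $Ay$, where $A$ depends only on $X$ and $\Theta$, and $\|A\|\le1$. By rotation invariance we may take the direction of $f_d$ to be uniform and independent. Then $\E[yy^\top\mid X,\Theta]=I+O(1/d)XX^\top\preceq CI$ with probability tending to one. So $(Ay)^\top(K^\star)^{-1}Ay$ has conditional mean at most $C\tr(K^\star)^{-1}$. This is $O_\PP(J)$ by the proof of the upper bound above, and $J\asymp1/\log\log d$. Now use \eqref{eq:iso}.
\end{proof}

\subsection{Proof of Lemma~\ref{le:jackson}}

Let $U_k=\operatorname{span}\{\theta_j^{\otimes k}\}$, with the Euclidean tensor norm. Let $A(x):U_d\to U_{d-1}$ contract the first slot with $x$, and write $A(x)=\sum_ax_aA_a$ in the standard basis $(e_a)$. Then $\sum_aA_a^*A_a=I$. For $H\in U_{d-1}$, the vector $A_a^*H$ is the projection of $e_a\otimes H$ on $U_d$. It is no longer than the symmetrization of $e_a\otimes H$, so
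\[
\sum_a\|A_a^*H\|^2\le\sum_a\Big(\frac1d\|H\|^2+\frac{d-1}d\|H(e_a,\cdot)\|^2\Big)\le2\|H\|^2 .
\]
Let $B=\{x:\|A(x)\|\le t,\ \|x\|\le t\sqrt d\}$. Since $\dim U_k\le N$, (F1) and Markov's inequality give the bound on $\PP(x\notin B)$.

For $k\ge d$ we have $U_k\subset U_d\otimes(\R^d)^{\otimes(k-d)}$. Contraction with $x$ maps $U_k$ to $U_{k-1}$ and is a restriction of $A(x)\otimes I$. Contracting $k-d$ times, and then using Cauchy--Schwarz, we get
\begin{equation}\label{eq:contract}
|\ip H{x^{\otimes k}}|\le t^{k-d}\|x\|^d\|H\|\le t^kd^{d/2}\|H\|\qquad(H\in U_k,\ x\in B).
\end{equation}

Let $\omega=D/(e^2t)\ge1$. We may assume $\E f=0$ and $\cS(f)=1$. Let $g=\sum_{k\le\omega^2}f_k$. By \eqref{eq:herm}, $\|g\|_{L^2}\le1$ and $\|f-g\|_{L^2}\le1/\omega$. Applying \eqref{eq:herm} $k$ times gives $\E\|\nabla^kg\|^2\le\omega^{2k}$.

Since $|h_k(0)|\le1$, a polynomial $q$ of degree at most $\omega^2$ on $\R^d$ has $q(0)^2\le(1+\omega^2)^d\|q\|_{L^2}^2$. Applied to each entry of $\nabla^kg$, this gives $\|\nabla^kg(0)\|\le(2\omega)^d\omega^k$.

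The function $g$ is a network with polynomial AFs. So $\nabla^kg(0)\in U_k$, and the Taylor polynomial $p$ of $g$ at $0$ of degree $D$ lies in $V_{\Theta,D}$. By \eqref{eq:contract} and $k!\ge(k/e)^k$, for $x\in B$,
\[
|g(x)-p(x)|\le(2\omega\sqrt d)^d\sum_{k>D}\frac{(\omega t)^k}{k!}\le(D\sqrt d)^de^{-D}\le\frac1D .
\]
The last step uses $D\ge Cd\log2d$. Hence $\|1_B(f-p)\|_{L^2}\le(e^2t+1)/D$. \qed

\subsection{Proof of Theorem~\ref{th:tr}}

Rounding the directions does not approximate $V_{\Theta,D}$ when some of them nearly coincide. We therefore discretize the orthogonal projector $P_\Theta$ onto $V_{\Theta,D}$, acting on polynomials of degree at most $D$.

\begin{lemma}\label{le:count}
Let $D\ge1$, $q=N(D+1)$, $p=Nd+1$ and $\delta,\eta\in(0,1/2)$. Let $\Theta$ range over all $N$-tuples of unit vectors.
\begin{enumerate}
\item[(a)] The projectors $P_\Theta$ have a $\delta$-net, in Hilbert--Schmidt norm and drawn from among themselves, of size at most $(pq/\delta)^{Cp}$.
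\item[(b)] Let $n\ge2/\eta^2$. Except with probability $(Cqn)^{Cp}e^{-n\eta^2/8}$, for every $\Theta$ all but $2\eta n$ inputs $x_i$ satisfy $g(x_i)^2\le(q/\eta)\|g\|_{L^2}^2$ for all $g\in V_{\Theta,D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{test} is a condition $\tr(AP_\Theta)>a$, for an operator $A$ and a real $a$. We claim that any $M$ tests have at most $(8eqDM)^p$ joint outcomes.

Identify $h_k(\ip\theta x)$ with $\theta^{\otimes k}$, isometrically by \eqref{eq:herm}. Let $W$ be the matrix with the $q$ columns $\theta_j^{\otimes k}$, $0\le k\le D$. Then $P_\Theta=\lim_{\lambda\downarrow0}W(W^\top W+\lambda I)^{-1}W^\top$. Pick one $\Theta$ for each outcome, and raise the thresholds slightly to remove ties. For small $\lambda>0$, each outcome is then a strict sign pattern of the functions
\[
\det(W^\top W+\lambda I)\,\big[\tr\big(AW(W^\top W+\lambda I)^{-1}W^\top\big)-a\big].
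\]
These are polynomials in $(\Theta,\lambda)$ of degree at most $2qD$. So (F3) proves the claim.

(a) Take a maximal $\delta$-separated family of projectors, of size $H\ge2$. Draw a test with independent standard normal entries in $A$ and $a$. It distinguishes two members $P,P'$ with probability equal to the angle between $(P,-1)$ and $(P',-1)$, divided by $\pi$. The sine of this angle is at least $\delta/(q+1)$. By a union bound, some $M=\lceil2\pi(q+1)\delta^{-1}\log H\rceil$ tests distinguish all pairs. Thus $H\le(8eqDM)^p$, which gives $\log H\le Cp\log(pq/\delta)$.

(b) The supremum of $g(x)^2$ over the unit ball of $V_{\Theta,D}$ is $\tr((k_x\otimes k_x)P_\Theta)$, where $k_x$ represents evaluation at $x$. Its mean is at most $q$, so it exceeds $q/\eta$ with probability at most $\eta$. Apply the claim and (F4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tr}]
We choose $\eta$ small in terms of $\gamma$ and the noise law, and then the constants of the theorem in terms of $\eta$. Let $Q=n\Lambda$. By hypothesis, $Nd\log Q$ is as small a fraction of $n$ as we wish. In particular $n$ is large and $N,d\le n$. For a function $g$, write $g(X)=(g(x_i))_{i\le n}$.

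\emph{Step 1: removing the target.} Let $S_0=cn^2/(N^2\log2N)$. A $\Lambda$-Lipschitz network that violates \eqref{eq:lower} has $\cS\le S$ and $\cE\le E$ for one of the pairs
\[
(S,E)=(2S_0,\infty),\qquad (S,E)=(2^{a+1}S_0,2^{-a}),\quad a\ge1\text{ an integer with }2^aS_0\le\Lambda^2 .
\]
There are at most $n$ pairs, and each has $S\min\{E,1\}=2S_0$. By a union bound it suffices to treat one pair.

Let $\mathcal F$ be the class of $\Lambda$-Lipschitz networks of width $N$ with $\cS\le S$ and $\cE\le E$. It does not depend on the data. If it is nonempty, fix $f^\circ\in\mathcal F$. For $f\in\mathcal F$ put $g=f-f^\circ-\E(f-f^\circ)$. This is a centered, $2\Lambda$-Lipschitz network with $2N$ directions $\Theta$. It satisfies $\|g\|_{L^2}\le2\Lambda$ and
\[
\|g\|_*^2:=\cS(g)/S+\|g\|_{L^2}^2/E\le8 .
\]

\emph{Step 2: passing to a polynomial.} Except with probability $e^{-n}$, all inputs have $\|x_i\|\le n$. Let $\rho=1-Q^{-4}$, $D=\lceil Q^7\rceil$ and $\tilde g=\sum_{k\le D}\rho^kg_k$. Then $\tilde g\in V_{\Theta,D}$ is centered, and neither of its norms exceeds that of $g$.

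The full sum $\sum_k\rho^kg_k(x)$ equals $\E g(\rho x+\sqrt{1-\rho^2}\,x')$, with $x'\sim\mathcal N(0,I_d)$. For $\|x\|\le n$ it differs from $g(x)$ by at most $2\Lambda(nQ^{-4}+\sqrt{2d}\,Q^{-2})$. By Cauchy--Schwarz and Mehler's formula, its terms with $k>D$ add up to at most
\[
\rho^{D/2}\|g\|_{L^2}(1-\rho^2)^{-d/4}e^{\|x\|^2/4}\le2\Lambda Q^de^{n^2/4-Q^3/2}.
\]
Hence $|g(x_i)-\tilde g(x_i)|\le\eta$ for all $i$.

\emph{Step 3: passing to finitely many $\Theta$.} Apply Lemma~\ref{le:count}(a) with $2N$ directions and $\delta=Q^{-6}$. The net has size $\exp(O(Nd\log Q))$ and does not depend on the data. Let $P_{\Theta'}$ be a net point within $\delta$ of $P_\Theta$, and put $\hat g=P_{\Theta'}\tilde g$. This projector acts separately in each Hermite degree. So $\hat g$ is centered and $\|\hat g\|_*^2\le8$.

The difference $\tilde g-\hat g$ is a network of width $4N$ and degree at most $D$, with $L^2$ norm at most $2\Lambda\delta$. Apply Lemma~\ref{le:count}(b) with $4N$ directions, so that $q=O(Q^8)$. Outside an event of exponentially small probability, for every $f\in\mathcal F$ we have $|\tilde g(x_i)-\hat g(x_i)|\le\eta$ at all but $2\eta n$ inputs.

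\emph{Step 4: one net point.} Fix $\Theta'$, and give the centered functions in $V_{\Theta',D}$ the norm $\|\cdot\|_*$. Take $B$ from Lemma~\ref{le:jackson}, with $t=C_\eta\sqrt{\log2N}$ chosen so that $\PP(B^c)\le\eta$. Let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of the form $\E[1_Bg^2]$ on this space. They are at most $E$.

For every integer $D'\ge C(t+d\log2d)$, Lemma~\ref{le:jackson} places the unit ball within $C\sqrt S\,t/D'$, in $L^2(B)$, of a space of dimension at most $2N(D'+1)$. By the min--max principle,
\[
\nu_l\le CS(Nt/l)^2\qquad\text{for }l>l_0:=CN(t+d\log2d).
\]
Here $C$ is absolute and $l_0\le\eta n$. Let $\bK$ be $1/n$ times the kernel matrix of the space. By Lemma~\ref{le:df}(a),
\[
\E\df(\eta^{-2}\bK)\le2\eta n+\eta^{-2}\sum_{l\ge1}\min\Big\{1,E,\frac{CSN^2t^2}{l^2}\Big\}\le2\eta n+C'\eta^{-2}Nt\sqrt{S\min\{E,1\}} .
\]
This is at most $3\eta n$ if the constant $c$ in $S_0$ is small. By Lemma~\ref{le:df}(a) and the bounded differences inequality, $\df(\eta^{-2}\bK)\le4\eta n$ except with probability $e^{-2\eta^2n}$. A union bound extends this to the whole net.

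On this event at most $8\eta n$ eigenvalues of $\bK$ exceed $\eta^2$. The vectors $\hat g(X)$ lie in an ellipsoid whose squared semi-axes are $8n$ times the eigenvalues of $\bK$. So they are within $3\eta\sqrt n$ of a subspace of dimension at most $8\eta n$.

\emph{Step 5: the noise is far from these subspaces.} Enlarge the subspace of each net point by $(f^\circ-f_d)(X)$, by the all-ones vector, and by any set of at most $2\eta n$ coordinate vectors. This gives
\[
\exp\big(O(Nd\log Q+n\eta\log(1/\eta))\big)
\]
subspaces of dimension at most $11\eta n$. They depend on the inputs but not on the noise.

Suppose that some $f\in\mathcal F$ has training error at most $1-\gamma$. Then $\|\varepsilon-(f-f_d)(X)\|\le\sqrt{(1-\gamma)n}$. By Steps 1--4, $\varepsilon$ is within $(\sqrt{1-\gamma}+5\eta)\sqrt n\le\sqrt{(1-\gamma/2)n}$ of one of the subspaces. Let $11\eta\le\gamma/4$. By (F5), for one subspace this has probability at most $2e^{-c'\gamma^2n}$, where $c'$ depends only on the noise law. For small $\eta$, a union bound finishes the proof.
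\end{proof}

\subsection{Proof of Proposition~\ref{pr:wide}}

Let $Y=C'\sqrt{\log n}$, with $C'$ so large that $\max_i|y_i|\le Y$ except with probability $1/(2n)$. Split the data into $N$ groups of size at most $m=\lceil n/N\rceil$. By hypothesis, $d/m\ge(C/2)\log n$. So, except with probability $Ne^{-cd}$, the input matrix of each group has smallest singular value at least $\sqrt d/2$.

Let $w_j$ be the shortest vector with $\ip{w_j}{x_i}=2+y_i/Y$ for all $i$ in group $j$. On the events above, $\|w_j\|^2\le36m/d$. Let $\sigma$ vanish on $(-\infty,1/2]$, equal $Y(z-2)$ on $[1,\infty)$, and be linear in between.

An input independent of $w_j$ has $\ip{w_j}x>1/2$ with probability at most $e^{-cd/m}$. Hence $f(x)=\sum_j\sigma(\ip{w_j}x)$ interpolates, except with a further probability $nNe^{-cd/m}$. Since $\sigma$ is $2Y$-Lipschitz, the same tail bound gives $\cE+\cS=O(N^2Y^2e^{-cd/m})$. For large $C$, these bounds give the claim. \qed

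\end{document}
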